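# The Price of Robustness in Adjacent Attributed Community Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study adjacent attributed community search when up to $k$ members of the community may lack the query attribute, assuming that feasible sets hold at most half of the graph's volume. In time $2^{O(k/\varepsilon)}n^{O(1)}$ we find a community whose score is at least $1-\varepsilon$ times that of every feasible community of conductance at most $1/2$. Under randomized Gap-ETH, the exponent $k/\varepsilon$ is optimal up to a constant factor for every large even $k$. The same lower bound holds for deciding whether an answer survives an attack on $k$ nodes.

## 1 INTRODUCTION

A user of an attributed network often looks for a community to which she does not belong. A database researcher, for example, may want a nearby group of machine learning experts. Niu [18] formalizes such queries as *adjacent attributed community search*. Among the sets $H$ whose nodes all carry a query attribute, one maximizes

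$$\mathcal S(H)=|\ln\phi(H)|\cdot\min_{x\in H}\pi(x),$$

where $\phi$ is conductance and $\pi$ is personalized PageRank from the query node.

However, attributes can be wrong. A true member of the group may be missing its label, and an attacker may hand the label to outsiders. Niu observes that one false label can divert methods that start from a single seed, and that using $k$ seeds does not protect against a group of $k$ false labels. That paper asks for efficiency and robustness together, and reports experiments in which its method resists attacks on one node.

This leaves two questions. Firstly, how much time does it cost to tolerate $k$ missing labels? Secondly, how hard is it to certify that $k$ false labels cannot change an answer? Trying every set of $k$ nodes costs a factor $n^k$.

We study these questions on *minority instances*, in which the attributed nodes together with any $k$ others hold at most half of the volume. Our contributions are as follows.

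- We prove a lower bound under the randomized Gap Exponential Time Hypothesis (Gap-ETH). For some $\gamma>0$ and every large even $k$, time $O(2^{\gamma k/\varepsilon}n^{\gamma k})$ does not suffice to approximate the best score with $k$ missing labels within $1-\varepsilon$. Nor does it suffice to distinguish an answer that survives every $k$-node attack from one that is displaced by a disjoint community with $1+2\varepsilon$ times its score (Theorem 5.1).
- We match the exponent. In deterministic time $2^{O(k/\varepsilon)}n^{O(1)}$, we come within $1-\varepsilon$ of every community with at most $k$ missing labels and conductance at most $1/2$ (Corollary 4.3). The community may have any number of nodes and boundary edges.
- The algorithm lists $2^{O(k/\varepsilon)}n^{O(1)}$ sets of labels to try. We construct examples showing, without any hypothesis, that a list with the same guarantee needs this exponent (Proposition 5.4).

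Section 2 reviews related work and Section 3 defines the problem. Sections 4 and 5 give the upper and lower bounds, and Section 6 concludes. Section 7 proves the hardness result for set unions on which the main lower bound rests.

## 2 RELATED WORK

**Community Search and Cut Improvement.** The score and the idea of a node attack come from [18], which gives no theorem on the cost of robustness. Lang and Rao [12] use maximum flows to find the minimum-conductance subset of a given set of at most half the volume. This solves minority instances with $k=0$. Andersen and Lang [2] admit nodes outside the given set, but charge for their total weight in the objective instead of bounding their number.

**Parameterized Cut Problems.** The closest algorithm that we know is due to Anand, Lee, Li and Saranurak [1]. It gives a polynomial-time $O(\log k)$-approximation for sparse cuts with $k$ terminals, using $O(k)$ terminals and measuring sparsity per terminal. Parameterized approximation schemes are known for cutting off exactly $k$ nodes [3] and for Min $k$-Cut [14]. In our problem the parameter bounds only the unlabeled members of an arbitrarily large set.

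Our algorithm uses region growing [13]. Its growth rule is modeled on weak inverse mean curvature flow [11]. Capacity releasing diffusion [20] is another graph process that multiplies mass as it spreads.

**Hardness of Approximation.** Chalermsook et al. [5] derived parameterized inapproximability from Gap-ETH [8, 16], and Manurangsi [15] obtained the tight exponent $\Omega(k)$ for *maximizing* a union of $k$ sets. We need that exponent for *minimizing* the union [6]. Related density problems have tight bounds under a planted clique hypothesis [17]. We know of no earlier proof of the statement that we need (Theorem 5.2).

Our proof uses subspace designs [10]. It applies the discrete Brascamp–Lieb inequality [7] to them in the way introduced by Brakensiek, Chen, Dhar and Zhang [4].

## 3 PROBLEM DEFINITION

Let $G=(V,E)$ be a connected, undirected, unweighted simple graph with $n$ nodes and $m$ edges. We identify subgraphs with node sets. We write $e(H)$ for the number of edges inside $H$, $e(X,Y)$ for the number between disjoint sets, $\partial H$ for the set of edges leaving $H$, and $\mathrm{vol}(H)$ for the sum of degrees in $H$.

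A query consists of a node $v_q$ and some attributes. Let $U$ be the set of *matched* nodes, which have a query attribute, and let $T=V\setminus U$. Fix a rational teleportation constant $c\in(0,1)$. The personalized PageRank vector $\pi$ is the unique solution of

$$\pi(v)=c\cdot\mathbf 1[v=v_q]+(1-c)\sum_{u\sim v}\frac{\pi(u)}{\deg(u)}.$$

**Definition 3.1.** A nonempty set $H$ is *$k$-feasible* if $|H\cap T|\le k$. An instance is a *minority instance* if every $k$-feasible set has volume at most $m$.

All instances below are minority instances. The conductance of a $k$-feasible set is therefore

$$\phi(H)=\frac{|\partial H|}{\mathrm{vol}(H)}=1-\frac{2e(H)}{\mathrm{vol}(H)}.$$

The problem of [18] is to maximize $\mathcal S$ over the $0$-feasible sets.

**Definition 3.2.** A *$k$-node attack* replaces $U$ by $U\cup K$, where $K\subseteq T$ and $|K|\le k$.

Thus the best $k$-feasible set is both the best community with $k$ missing labels and the best community that an attacker can create.

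**Definition 3.3.** An *$\varepsilon$-answer* is a $k$-feasible set $H$ such that $\mathcal S(H)\ge(1-\varepsilon)\mathcal S(H')$ for every $k$-feasible $H'$ with $\phi(H')\le1/2$.

Once the erroneous nodes are known, the problem is easy.

**Proposition 3.1.** *Given $K\subseteq T$ with $|K|\le k$, one can list in polynomial time at most $n$ subsets of $U\cup K$, including one of maximum score if $U\cup K\neq\emptyset$.*

*Proof.* For each value $\tau$ of $\pi$ on $U\cup K$, use [12] to find a minimum-conductance subset of $\{v\in U\cup K:\pi(v)\ge\tau\}$. If $H$ is optimal, the set found for $\tau=\min_H\pi$ scores at least as much as $H$. □

We use the following form of randomized Gap-ETH. It follows from the usual form [5, Conjecture 2.5] by the linear-size degree reduction of [19].

**Hypothesis (Gap-ETH).** There are constants $\theta,\zeta\in(0,1)$ and $D$ with the following property. Consider 3-CNF formulas with $M$ clauses in which every variable occurs at most $D$ times. No bounded-error algorithm with running time $O(2^{\zeta M})$ distinguishes satisfiable formulas from those in which every assignment violates at least $\theta M$ clauses.

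## 4 APPROXIMATION SCHEME

We show that only a few sets $K$ need to be tried. The list does not depend on $v_q$ or $c$.

**Theorem 4.1.** *Given a minority instance, $k\ge1$ and $0<\varepsilon\le1$, one can compute in deterministic time $2^{O(k/\varepsilon)}n^{O(1)}$ a family $\mathcal K$ of subsets of $T$, each of size at most $k$, with the following property. Every $k$-feasible $H$ contains a nonempty $P$ with $P\cap T\in\mathcal K$ and $\phi(P)\le(1+\varepsilon)\phi(H)$.*

We may assume $k\le n$. For $w\in\{1/k,2/k,\dots,m/k\}$, define the submodular function

$$g(X)=|\partial X|+w|X\cap T|.$$

The proof relies on the following lemma, which grows one chain of regions that serves all $H$ at once.

**Lemma 4.2.** *Given a nonempty $A\subseteq T$, one can compute in polynomial time a chain $A\subseteq R_0\subset R_1\subset\cdots$ ending at $V$ with the following property. For every $H\supseteq A$ and $\delta>0$, some member $R$ satisfies*

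$$e(H\cap R,H\setminus R)\le\delta\, g(H\cap R),\tag{1}$$

$$|R\cap T|\le|A|\left(\frac{g(H)}{w|A|}\right)^{\ell},\qquad\text{where }\ell=1+\frac1\delta.\tag{2}$$

*Proof.* Call $\sigma:V\to\mathbb R_{\ge0}$ *admissible* if $\sigma(X)\le g(X)$ for all $X$, and call $X$ *tight* if equality holds. By submodularity, a union of tight sets is tight. We construct admissible vectors $\sigma_i$ and let $R_i$ be the largest tight set of $\sigma_i$.

To obtain $\sigma_0$, start from $w\mathbf 1_A$ and raise each coordinate in $A$ in turn as far as admissibility allows. Then $A\subseteq R_0$ and $\sigma_0(V)=\sigma_0(A)\ge w|A|$.

While $R_i\ne V$, let $\xi$ vanish on $R_i$, and put

$$\xi(v)=e(\{v\},R_i)+\lfloor\sigma_i(v)\rfloor\qquad(v\notin R_i).$$

Since $G$ is connected, $\xi\ne0$. Let $\sigma_{i+1}=\sigma_i+t\xi$, with $t$ as large as admissibility allows. The set $R_i$ stays tight and some set meeting the support of $\xi$ becomes tight, so $R_{i+1}\supsetneq R_i$. Tightness of $R_i$ gives

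$$\xi(V)\le|\partial R_i|+\sigma_i(V\setminus R_i)\le\sigma_i(V)\le wn.\tag{3}$$

A node outside $R_i$ with positive mass has a neighbor in $R_i$, because it had one in the current region when it first received mass. Hence $\sigma_i(v)\le\xi(v)$ outside $R_i$. If $R_i$ violates (1), then also

$$\sigma_i(H\cap R_i)\le g(H\cap R_i)<\frac{e(H\cap R_i,H\setminus R_i)}{\delta}\le\frac{\xi(H)}\delta .$$

In that case $\sigma_i(H)\le\ell\,\xi(H)$, so the step multiplies the mass of $H$ by at least $1+t/\ell$. By (3), it multiplies the total mass by at most $1+t\le(1+t/\ell)^\ell$.

Thus $\sigma_i(V)/\sigma_i(H)^\ell$ does not increase until (1) holds. Initially this ratio is at most $(w|A|)^{1-\ell}$. Let $R_i$ be the first member satisfying (1), which exists because $V$ satisfies (1). Then

$$w|R_i\cap T|\le g(R_i)\le\sigma_i(V)\le(w|A|)^{1-\ell}g(H)^\ell,$$

which is (2).

For the running time, minimizing $g$ minus a modular function is a minimum cut problem. The step length is the minimum of $(g(X)-\sigma_i(X))/\xi(X)$ over sets with $\xi(X)>0$. Newton's iteration finds it with $O(wn)$ minimum cuts, since the integer $\xi(X)$ decreases in every iteration but the last. There are at most $n$ steps, and by (3) each multiplies a common denominator of $g$ and $\sigma_i$ by an integer at most $wn$. All numbers therefore have polynomial length. □

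We now prove Theorem 4.1.

*Proof.* Let $\delta=\varepsilon/6$ and put $\emptyset$ in $\mathcal K$. For every $w$, *visit* every singleton of $T$, where a visit to a set $A$ of size $r$ does the following.

(a) Compute the chain for $A$. Let $\Gamma(A)=R\cap T$ for its last member $R$ with $|R\cap T|\le r(2k/r)^\ell$. If there is no such member, let $\Gamma(A)=\emptyset$.

(b) For every $B\subseteq\Gamma(A)\setminus A$ with $|B|\le\min(r,k-r)$, put $A\cup B$ in $\mathcal K$. If $|B|=r$, also visit $A\cup B$.

There are at most $(3(2k/r)^\ell)^r$ choices of $B$, and $r$ runs through powers of two up to $k$. Since $\sum_r r\le2k$ and $\sum_r r\ln(2k/r)\le\sum_r\sqrt{2kr}\le5k$, the running time is as claimed.

*Finding one part.* Suppose that $1\le|H\cap T|\le k$ and $g(H)\le2wk$. Take a largest set $A\subseteq H$ visited for this $w$. Let $R$ be given by Lemma 4.2, and let $P=H\cap R$. Then $A\subseteq P\cap T\subseteq\Gamma(A)$. If $|P\cap T|\ge2|A|$, a larger subset of $H$ would have been visited. Hence

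$$\emptyset\ne P\cap T\in\mathcal K\qquad\text{and}\qquad e(P,H\setminus P)\le\delta g(P).$$

*Partitioning $H$.* Given a $k$-feasible $H$, choose $w=|\partial H|/k$, so that $g(H)\le2wk=2|\partial H|$. Removing a part $P$ as above leaves

$$g(H\setminus P)=g(H)-g(P)+2e(P,H\setminus P)\le g(H)-(1-2\delta)g(P).$$

We can therefore repeat with the same $w$ until no unmatched node remains. The removed parts satisfy $\sum g(P)\le2|\partial H|/(1-2\delta)$. Together with the remainder, they partition $H$ into sets whose boundary sizes sum to at most

$$|\partial H|+2\delta\sum g(P)\le\Big(1+\frac{4\delta}{1-2\delta}\Big)|\partial H|\le(1+\varepsilon)|\partial H|.$$

Their volumes sum to $\mathrm{vol}(H)$, so one of them has the required conductance. □

**Corollary 4.3.** *On minority instances, an $\varepsilon$-answer can be computed in deterministic time $2^{O(k/\varepsilon)}n^{O(1)}$.*

*Proof.* Apply Theorem 4.1 with $\varepsilon/2$, and apply Proposition 3.1 to every $K\in\mathcal K$. Passing to a subset cannot lower the minimum of $\pi$. So if $H'$ is $k$-feasible and $\phi(H')\le1/2$, some listed set scores at least

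$$\big(|\ln\phi(H')|-\varepsilon/2\big)\min_{H'}\pi\ge(1-3\varepsilon/4)\,\mathcal S(H').$$

Evaluate the scores to relative accuracy $\varepsilon/8$ and return the best set. □

## 5 LOWER BOUNDS

From now on $k=2\kappa$ is a fixed even integer, and constants hidden by $O(\cdot)$ may depend on $k$ and $c$. Algorithms may be randomized with bounded error.

**Theorem 5.1.** *Assume Gap-ETH. There is $\gamma>0$ such that, for every $c$ and every sufficiently large even $k$, no algorithm that is given a minority instance and $\varepsilon$ can do either of the following in time $O(2^{\gamma k/\varepsilon}n^{\gamma k})$.*

*(a) Compute an $\varepsilon$-answer.*

*(b) Given also the unique optimal $0$-feasible set $C$, with $\phi(C)=1/2$, distinguish these two cases:*

- *$C$ remains the unique optimum after every $k$-node attack.*
- *After some $k$-node attack, every optimum is disjoint from $C$ and scores at least $(1+2\varepsilon)\mathcal S(C)$.*

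### 5.1 Setup

Consider a family of $N$ sets, each of size $\kappa$. Call it *overlapping* if some $k$ of its sets have a union of size at most $\kappa^2=\kappa k/2$. Call it *$\eta$-expanding* if, for every $t\le k$, any $t$ of its sets have a union of size at least $(1/2+\eta)\kappa t$. The following theorem is proved in Section 7.

**Theorem 5.2.** *Assume Gap-ETH. There are $\beta>0$ and $0<\eta\le1/6$ such that, for every sufficiently large even $k$, no algorithm distinguishes overlapping families from $\eta$-expanding families in time $O(N^{\beta k})$.*

The next lemma turns this gap into a score gap of order $1/\log N$, with a constant independent of $k$. Put $L=\lceil\log_2(N+1)\rceil$.

**Lemma 5.3.** *Let $0<\eta\le1/6$ and $\kappa\ge2/\eta$. From a family of $N$ sets of size $\kappa$, one can construct in time $O(N^2)$ a minority instance with $O(N)$ nodes. It has one unmatched node, called a terminal, for each set. It also has a matched set $C$, adjacent to no terminal and no other matched node, with $\phi(C)=1/2$. With $\lambda=\min_C\pi$, the following hold.*

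*(i) If $k$ sets have a union of size at most $\kappa^2$, then their terminals and some matched nodes form a set $H$ with $\min_H\pi=\lambda$ and $\phi(H)\le\frac12\big(1-\frac\eta{4L}\big)$.*

*(ii) Every $k$-feasible $H\ne C$ with $\phi(H)\le1/2$ contains $t\ge1$ terminals whose sets have a union of size less than $(1/2+\eta)\kappa t$.*

*(iii) Every $k$-feasible $H$ with $\mathcal S(H)\ge\mathcal S(C)$ has $\min_H\pi\le\lambda$.*

*Proof.* Choose an integer $\mu$ with $(1+\eta)\kappa/2\le\mu<(1/2+\eta)\kappa$, and let $d=\kappa-\mu\le\kappa/2$. Pad each set with $2\kappa-3\mu$ private elements, so that it has $3d$ elements. Let $\Lambda=\lceil k^3/(1-c)\rceil$. Fix a $3\Lambda$-regular graph of girth greater than $k$ [9] and delete one edge. Call the result $F$, and call the ends of the deleted edge its *ports*.

*Construction.* For an element lying in $f$ sets, take a balanced binary tree with $f+1$ leaves and attach one more leaf to its root. Identify $f$ leaves with the terminals of those sets, and the other two with the ports of a new copy of $F$. Every internal node has degree 3, and every leaf-to-root path has at most $L$ internal nodes.

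Add a 4-cycle $C$, and join it by a matching to the four ports of two more copies of $F$. The nodes of all copies of $F$ are called *guards*. In the graph $G_1$ built so far, every degree is a multiple of 3.

Now add $v_q$, and give each node $v$ of $G_1$ exactly $\deg_{G_1}(v)/3$ new *relays*. Each relay is adjacent to $v$, to $v_q$, and to $4\Lambda-2$ new *pendant* nodes. The matched nodes are the internal tree nodes and the nodes of $C$.

Matched nodes have degree 4, terminals have degree $4d$, and guards and relays have degree $4\Lambda$. In particular $\phi(C)=1/2$. The number $J=\deg(v_q)$ of relays is at least $\max(|U|,6\Lambda^2)$. A $k$-feasible set has volume at most $4|U|+J+4\Lambda k\le6J$, whereas $m\ge4\Lambda J$. So this is a minority instance.

*PageRank.* Consider the four classes $V(G_1)$, relays, pendant nodes and $\{v_q\}$. The fraction of a node's neighbors in each class depends only on its own class. By uniqueness of $\pi$, the ratio $\pi(v)/\deg(v)$ is constant on each class. Let it be $p_1$ on $G_1$ and $p_2$ on relays.

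Then $\lambda=4p_1$ and $p_1=(1-c)(3p_1+p_2)/4$, so $(1-c)p_2\le\lambda$. This gives the following values.

| node | matched | pendant | terminal | guard | relay |
|---|---|---|---|---|---|
| $\pi$ | $\lambda$ | $\le\lambda$ | $d\lambda$ | $\Lambda\lambda$ | $\le4\Lambda\lambda/(1-c)$ |

*Conductance.* Put $\Psi(H)=\mathrm{vol}(H)/4-e(H)$, so that $\phi(H)=1/2+2\Psi(H)/\mathrm{vol}(H)$. Let $H$ be $k$-feasible with terminal set $K$, and let $u(K)$ be the size of the union of the corresponding unpadded sets. We claim that

$$\Psi(H)\ge u(K)-\mu|K|.\tag{4}$$

First suppose $H\subseteq U\cup K$. A tree that meets $H$ in $j\ge1$ nodes contributes at most $j-1$ edges, and $C$ contributes at most $|H\cap C|$ edges. Each terminal lies in $3d$ trees. If $H$ meets $z$ trees, it follows that

$$e(H)\le|H\cap U|+3d|K|-z,\qquad\text{so}\qquad\Psi(H)\ge z-2d|K|.$$

Since $z\ge u(K)+(2\kappa-3\mu)|K|$, we obtain (4).

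For general $H$, every edge not yet counted has a guard or relay as an endpoint. Such a node has at most one matched neighbor, hence at most $k$ neighbors in $H$, while it adds $\Lambda>k$ to $\mathrm{vol}(H)/4$. So the nodes outside $U\cup K$, if there are any, strictly increase $\Psi$. This proves (4).

The same count shows that $\Psi(H)>0$ when $K=\emptyset$ and $H\ne C$. Together with (4), this proves (ii).

For (i), take the $k$ terminals and their paths to the roots of all their trees. Equality holds in (4), so $\Psi(H)\le-\eta\kappa k/2$. Also $\mathrm{vol}(H)\le4dk+12dkL\le8\kappa kL$. This gives the conductance bound, and the table gives $\min_H\pi=\lambda$.

For (iii), it suffices to show that a $k$-feasible $H$ with no matched or pendant node scores less than $\mathcal S(C)=\lambda\ln2$. Such a set has at most $k$ nodes. If it has no edge, its score is zero. Otherwise it contains a guard or a relay, so

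$$x:=\frac{2e(H)}{\mathrm{vol}(H)}\le\frac{k^2}{4\Lambda}\le\frac1{4k},\qquad|\ln\phi(H)|\le1.1x.$$

There are three cases.

- If $H$ contains a terminal, then $\mathcal S(H)\le1.1d\lambda/(4k)<0.1\lambda$.
- If $v_q\in H$, then $x\le k^2/(6\Lambda^2)$ and $\min_H\pi\le4\Lambda\lambda/(1-c)$. Hence $\mathcal S(H)\le\lambda/k$.
- Otherwise $H$ consists of guards and relays, and it contains a guard. By the girth of $F$ it induces a forest, so $x\le1/(2\Lambda)$ and $\mathcal S(H)\le0.55\lambda$. □

### 5.2 Results on Robustness and Efficiency

We now prove Theorem 5.1.

*Proof.* Take $\beta$ and $\eta$ from Theorem 5.2, apply Lemma 5.3, and set $\varepsilon=\eta/(6L)$. By (ii) and (iii), $C$ is the unique optimal $0$-feasible set.

Suppose the family is $\eta$-expanding. By (ii), every $k$-feasible $H\ne C$ has $\phi(H)>1/2$. By (iii), it scores less than $C$. So $C$ survives every attack.

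Suppose the family is overlapping. The set in (i) has score at least

$$\lambda\Big(\ln2+\frac\eta{4L}\Big)\ge(1+2\varepsilon)\mathcal S(C).$$

Attack its $k$ terminals. By (iii), every optimum after the attack has conductance below $1/2$. If it met $C$, the part in $C$ would have conductance at least $1/2$ and no edge to the rest, so deleting that part would raise the score. Thus every optimum is disjoint from $C$, and an algorithm for (b) distinguishes the two kinds of family.

An algorithm for (a) does so too. In the overlapping case an $\varepsilon$-answer scores at least $(1-\varepsilon)(1+2\varepsilon)\mathcal S(C)>\mathcal S(C)$, so its conductance is below $1/2$. In the expanding case no $k$-feasible set has such conductance.

Finally, $2^{\gamma k/\varepsilon}n^{\gamma k}=O(N^{\gamma k(1+6/\eta)})$. Taking $\gamma=\beta/(1+6/\eta)$ contradicts Theorem 5.2. □

In particular, under Gap-ETH and for large even $k$, finding the best $k$-feasible set exactly requires time $n^{\Omega(k)}$.

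### 5.3 Results on List Size

The next bound needs no complexity assumption.

**Proposition 5.4.** *For every even $k\ge24$, there are arbitrarily small $\varepsilon$ and minority instances with $O(2^{1/\varepsilon})$ nodes on which every family $\mathcal K$ with the property in Theorem 4.1 has at least $2^{k/(288\varepsilon)}$ members.*

*Proof.* Consider $\kappa\times\kappa$ matrices with entries in $\{0,1\}^b$. For every row or column position, and every way of filling it, form the set of its $\kappa$ triples (row, column, entry). There are $N=k2^{b\kappa}$ sets, so $L\le2b\kappa$. Apply Lemma 5.3 with $\eta=1/6$, and let $\varepsilon=1/(36L)$.

The rows and columns of any matrix give a set $H$ as in (i). The promised $P\subseteq H$ has $\phi(P)<1/2$. Suppose it contains $a$ row terminals and $a'$ column terminals. By (ii), $aa'>\kappa(a+a')/3$, and since $a'\le\kappa$ this forces $a>\kappa/2$.

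So $P\cap T$ determines more than half of the matrix, and one member of $\mathcal K$ serves at most $2^{b\kappa^2/2}$ matrices. Hence $|\mathcal K|\ge2^{b\kappa^2/2}\ge2^{kL/8}$. Letting $b$ grow makes $\varepsilon$ arbitrarily small. □

## 6 CONCLUSION

On minority instances, competing with all communities of conductance at most $1/2$ that miss $k$ labels costs a factor $2^{O(k/\varepsilon)}$. Under Gap-ETH, the exponent can be improved by at most a constant factor.

The lower bound uses fixed $k$ and $\varepsilon$ of order $1/\log n$, so it does not settle the dependence on $k$ for a fixed $\varepsilon$. We have not treated attacks that remove labels, and we have not optimized the polynomial factor.

## 7 PROOFS

We prove Theorem 5.2 by writing an assignment into a matrix and using encoded rows and columns as sets. A row and a column share an element when they agree. The difficulty is that many versions of the *same* row can also have a small union. We show that such collections span few dimensions, so that random deletion destroys them at little cost.

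Choose an integer $s$ so large that $\beta=2(31/32)^s$ satisfies $\beta\le1/3$ and $2000s\beta<\zeta$. Put $\rho=1/(16s)$ and $\eta=\theta\rho^2/600$. Let $\kappa$ be large, and let $h=\lfloor\rho\kappa/2\rfloor\ge\rho\kappa/3$. For a formula with $M\to\infty$ clauses, put

$$b=\lceil2\sqrt M/h\rceil,\qquad\mathcal Z=\mathbb F_2^{\,b\times hb},\qquad Q=|\mathcal Z|=2^{hb^2}.$$

For large $M$ we have $hb^2\le5M/h$, and therefore

$$Q^k\le2^{30M/\rho}=2^{480sM}.\tag{5}$$

Define $B_1,\dots,B_\kappa\in\mathbb F_2^{\,b\times hb}$ as follows. For $j\le h$, the matrix $B_j$ selects the $j$-th block of $b$ coordinates. The others are independent and uniformly random. Let $f_j(Z)=ZB_j^{\top}$ for $Z\in\mathcal Z$.

The proof relies on two lemmas. Lemma 7.1 says that the kernels of the $f_j$ form a subspace design. Lemma 7.2 bounds the dimension of a set with many collisions.

**Lemma 7.1.** *With probability $1-o(1)$, every subspace $W\le\mathcal Z$ of dimension at most $k$ satisfies*

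$$\sum_{j=1}^\kappa\dim(W\cap\ker f_j)\le\rho\kappa\dim W.\tag{6}$$

*Proof.* First consider $W_0\le\mathbb F_2^{hb}$ of dimension $r\le k$. For $j>h$, the probability that $\dim(W_0\cap\ker B_j)\ge d_j$ is at most $2^{(r-b)d_j}$. Take a union bound over $W_0$ and over tuples with $\sum_{j>h}d_j\ge hr+1$. The total probability is at most

$$2^{hbr}(r+1)^\kappa\,2^{(r-b)(hr+1)}=O(2^{-b}).$$

The indices $j\le h$ contribute at most $hr$ further dimensions. So with probability $1-o(1)$, all such $W_0$ satisfy $\sum_j\dim(W_0\cap\ker B_j)\le2hr\le\rho\kappa r$.

Now let $W\le\mathcal Z$ have dimension at most $k$. Let $W_i$ be the space of $i$-th rows of those matrices in $W$ whose first $i-1$ rows vanish. Then $\dim W=\sum_i\dim W_i$. The same decomposition of $W\cap\ker f_j$ gives $\dim(W\cap\ker f_j)\le\sum_i\dim(W_i\cap\ker B_j)$. Summing over $j$ proves (6). □

Say that distinct $Z,Z'$ *collide at $j$* if $f_j(Z)=f_j(Z')$. Call a nonempty $Y\subseteq\mathcal Z$ *tangled* if $|Y|\le k$ and, for each $Z\in Y$, there are at least $\kappa/8$ indices at which $Z$ collides with some member of $Y$.

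We use the discrete entropic Brascamp–Lieb inequality ([7]; see [4, Theorem 1.8]). Let $f_j$ be linear maps on a finite vector space $W$, and let $a_j\ge0$. If $\dim W'\le\sum_ja_j\dim f_j(W')$ for all subspaces $W'\le W$, then every random variable $X$ on $W$ has Shannon entropy $\mathbb H(X)\le\sum_ja_j\mathbb H(f_j(X))$.

**Lemma 7.2.** *If (6) holds, then every tangled $Y$ satisfies $\dim\operatorname{span}Y\le\beta|Y|$.*

*Proof.* Let $W=\operatorname{span}Y$. Take a nonempty $A\subseteq Y$ with $|A|\le2^s$, and let $X$ be uniform on $A$. By (6), the inequality applies with $a_j=1/((1-\rho)\kappa)$. For a uniformly random index $j$, it gives

$$\mathbb E_j\,\mathbb H(X\mid f_j(X))\le\rho\log_2|A|\le1/16.$$

The fraction of members of $A$ that collide at $j$ within $A$ is at most this conditional entropy, measured in bits. Let $x_j$ be the fraction that collide at $j$ with a member of $Y$ but with no member of $A$. Since $Y$ is tangled, $\mathbb E_jx_j\ge1/16$.

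Add to $A$ one collision partner for each of these members. The partners lie outside $A$ and have distinct values of $f_j$. So the new set $A'$ has size $(1+x_j)|A|\le2|A|$. As $1/(1+x)\le1-x/2$ on $[0,1]$,

$$\mathbb E_j\frac1{|A'|}\le\frac{31}{32}\cdot\frac1{|A|}.\tag{7}$$

Choose independent random indices $j_1,\dots,j_s$, and let $W'=\sum_i(W\cap\ker f_{j_i})$. By (6), $\mathbb E\dim W'\le(\dim W)/16$.

Start from any singleton $\{Z\}\subseteq Y$ and apply the growth step with these indices in turn. The set stays inside $Z+W'$. By (7), the expected number of cosets of $W'$ that meet $Y$ is

$$\mathbb E\sum_{Z\in Y}\frac1{|Y\cap(Z+W')|}\le(31/32)^s|Y|.$$

The space $W$ is spanned by $W'$ and one point from each such coset. Taking expectations gives $\dim W\le(\dim W)/16+(31/32)^s|Y|$, and the lemma follows. □

We now prove Theorem 5.2.

*Proof.* Suppose there is an algorithm with running time $O(N^{\beta k})$, and take a formula as in Gap-ETH.

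*Layout.* Independently give each clause a random row in $[h]$ and each variable a random column in $[h]$. Each occurrence of a variable then belongs to a cell $(i,j)$. The number of occurrences in a cell has mean at most $3M/h^2$. Its variance is $O(M)$, because variables occur boundedly often.

With probability $1-o(1)$, every cell has at most $4M/h^2\le b^2$ occurrences and (6) holds. We make these random choices once and assume both properties. Give each occurrence its own position in the $b\times b$ block of its cell.

*Sets.* We form $k$ groups of sets. Row group $i\in[\kappa]$ and column group $j\in[\kappa]$ contain, respectively,

$$\mathrm{Row}_i(Z)=\{(i,j',f_{j'}(Z)):j'\in[\kappa]\},\qquad\mathrm{Col}_j(Z)=\{(i',j,f_{i'}(Z)^\top):i'\in[\kappa]\}$$

for $Z\in\mathcal Z$. A set in a group of index at most $h$ specifies a bit for each occurrence in its row or column. Discard such a row set unless its bits satisfy all clauses of that row. Discard such a column set unless all occurrences of each variable in that column receive the same bit.

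*Trials.* In a trial, keep each remaining set independently with probability $Q^{-2\beta}$. Call the trial *clean* if no group retains a collection of sets whose matrices $Z$ are tangled. On a clean trial, run the assumed algorithm, repeating it $O(M)$ times so that its error is negligible over all trials. Perform $\lceil10Q^{2\beta k}\rceil$ trials, and accept if some clean trial is declared overlapping.

By Lemma 7.2, there are $O(Q^{\beta t})$ tangled sets of size $t$. They can be listed by choosing $\lfloor\beta t\rfloor$ vectors and then a subset of their span. So cleanness can be checked in time $Q^{\beta k}\operatorname{poly}(M)$. Since $N\le kQ$, the total time is $O(Q^{4\beta k})$ for large $k$. By (5), this is $O(2^{\zeta M})$.

*Satisfiable formulas.* Write a satisfying assignment into the occurrence positions of a matrix $X\in\mathbb F_2^{\,hb\times hb}$. None of the $k$ sets $\mathrm{Row}_i(B_iX)$ and $\mathrm{Col}_j(B_jX^\top)$ is discarded. Their union consists of the $\kappa^2$ triples $(i,j,B_iXB_j^\top)$. A trial keeps them all with probability $Q^{-2\beta k}$.

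Condition on this event, which fixes one set in each group. A tangled set of size $t$ has positive dimension, so $t\ge1/\beta\ge3$. The conditional probability that the trial is not clean is therefore at most

$$\sum_{t=3}^kO(Q^{\beta t})\,Q^{-2\beta(t-1)}=O(Q^{-\beta}).$$

Hence, with probability at least $0.9$, some clean trial is overlapping.

*Formulas far from satisfiable.* We show that every clean trial is $\eta$-expanding. Take $1\le t\le k$ of its sets, with $t_i$ in row group $i$ and $t'_j$ in column group $j$. Let $z=(1-y)k$ be the number of groups used. Since $t\le k$, we have $t-z\le yt$.

By cleanness, any nonempty collection within one group has a set that shares fewer than $\kappa/8$ elements with the rest. Removing such sets one at a time shows that the unions of the individual groups have total size at least $\kappa t-\kappa(t-z)/8$.

Different row groups use disjoint elements, as do different column groups. Row group $i$ and column group $j$ share at most $\sqrt{t_it'_j}$ elements. Let $\Delta$ count the pairs $(i,j)$ for which $t_i=t'_j=1$ and the two sets share nothing. By the AM–GM and Cauchy–Schwarz inequalities, the number of elements shared between rows and columns is at most

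$$\Big(\sum_i\sqrt{t_i}\Big)\Big(\sum_j\sqrt{t'_j}\Big)-\Delta\le\frac{zt}4-\Delta=\frac{(1-y)\kappa t}2-\Delta.$$

The whole union therefore has size at least

$$\Big(\frac12+\frac{3y}8\Big)\kappa t+\Delta.$$

Suppose its size is less than $(1/2+\eta)\kappa t$. Then $y<3\eta$ and $\Delta<2\eta\kappa^2$. There are $yk$ unused groups, and at most $t-z\le yk$ groups used more than once. Call a cell $(i,j)$ *good* if $t_i=t'_j=1$ and the two sets agree there. At most $2yk\kappa+\Delta<14\eta\kappa^2$ cells are not good.

Read an assignment from the column groups $j\le h$ with $t'_j=1$, and set the other variables arbitrarily. A clause is satisfied if all its occurrences lie in good cells. The number of violated clauses is thus at most

$$14\eta\kappa^2\cdot\frac{4M}{h^2}\le\frac{504\,\eta M}{\rho^2}<\theta M,$$

which is impossible for such a formula. So every clean trial is $\eta$-expanding, and we reject with probability $1-o(1)$.

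The procedure therefore contradicts Gap-ETH. □

## REFERENCES

[1] A. Anand, E. Lee, J. Li, and T. Saranurak. 2024. Approximating small sparse cuts. arXiv:2403.08983.

[2] R. Andersen and K. Lang. 2008. An algorithm for improving graph partitions. In *SODA*.

[3] É. Bonnet, B. Escoffier, V. Th. Paschos, and É. Tourniaire. 2015. Multi-parameter analysis for local graph partitioning problems: Using greediness for parameterization. *Algorithmica* 71.

[4] J. Brakensiek, Y. Chen, M. Dhar, and Z. Zhang. 2026. Combinatorial bounds for list recovery via discrete Brascamp–Lieb inequalities. In *STOC*. arXiv:2510.13775.

[5] P. Chalermsook, M. Cygan, G. Kortsarz, B. Laekhanukit, P. Manurangsi, D. Nanongkai, and L. Trevisan. 2017. From Gap-ETH to FPT-inapproximability: Clique, dominating set, and more. arXiv:1708.04218.

[6] E. Chlamtáč, M. Dinitz, and Y. Makarychev. 2016. Minimizing the union: Tight approximations for small set bipartite vertex expansion. arXiv:1611.07866.

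[7] M. Christ, J. Demmel, N. Knight, T. Scanlon, and K. Yelick. 2013. Communication lower bounds and optimal algorithms for programs that reference arrays, Part 1. arXiv:1308.0068.

[8] I. Dinur. 2016. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128.

[9] P. Erdős and H. Sachs. 1963. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg, Math.-Natur. Reihe* 12.

[10] V. Guruswami and C. Xing. 2013. List decoding Reed–Solomon, algebraic-geometric, and Gabidulin subcodes up to the Singleton bound. In *STOC*.

[11] G. Huisken and T. Ilmanen. 2001. The inverse mean curvature flow and the Riemannian Penrose inequality. *J. Differential Geom.* 59.

[12] K. Lang and S. Rao. 2004. A flow-based method for improving the expansion or conductance of graph cuts. In *IPCO*.

[13] T. Leighton and S. Rao. 1999. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *J. ACM* 46.

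[14] D. Lokshtanov, S. Saurabh, and V. Surianarayanan. 2020. A parameterized approximation scheme for Min $k$-Cut. arXiv:2005.00134.

[15] P. Manurangsi. 2019. Tight running time lower bounds for strong inapproximability of maximum $k$-coverage, unique set cover and related problems (via $t$-wise agreement testing theorem). arXiv:1910.11850.

[16] P. Manurangsi and P. Raghavendra. 2017. A birthday repetition theorem and complexity of approximating dense CSPs. In *ICALP*.

[17] P. Manurangsi, A. Rubinstein, and T. Schramm. 2020. The strongish planted clique hypothesis and its consequences. arXiv:2011.05555.

[18] Y. Niu. Robust adjacent attributed community search. Manuscript, Singapore Management University.

[19] C. Papadimitriou and M. Yannakakis. 1991. Optimization, approximation, and complexity classes. *J. Comput. System Sci.* 43.

[20] D. Wang, K. Fountoulakis, M. Henzinger, M. Mahoney, and S. Rao. 2017. Capacity releasing diffusion for speed and locality. In *ICML*.
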